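\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Lp}{\mathcal{L}_{\mathrm{sup}}}
\newcommand{\Lb}{\mathcal{L}_{\mathrm{sub}}}
\newcommand{\Lo}{\mathcal{L}_{\mathrm{opt}}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}
\title{On Effective Convergence in Fekete's Lemma under Restricted and Approximate Superadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Restricted and Approximate Superadditivity}
\institute{}
\maketitle

\begin{abstract}
Boche, B\"ock and Deppe proved that the real limits which Fekete's lemma assigns to computable superadditive sequences form the class $\Sigma_1$, and that for non-negative sequences the convergence is effective exactly if the limit is computable. They asked whether superadditivity can be weakened. We study the inequality $a_{n+m}\ge a_n+a_m-f(n+m)$, with $f$ computable, non-negative and non-decreasing, imposed only on a set $X$ of pairs $(n,m)$. We assume that $X$ contains a set of pairs of bounded ratio, with every large integer among their sums, on which Fekete's lemma holds. We prove that the description of the limits by $\Sigma_1$ persists if and only if $\sum f(n)/n^2$ is a computable number. The criterion for effective convergence persists if and only if this sum is \emph{nearly} computable, which is a strictly weaker condition. We also determine the windows around a ray, of non-decreasing width and bounded ratio, on which Fekete's lemma holds. In particular, for non-decreasing $r\ge1$, the pairs with $n\le m\le n+r(n)$ suffice if and only if $\sum r(n)^2/n^3=\infty$. This answers a question of F\"uredi and Ruzsa, contrary to their expectation.
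\end{abstract}

\section{Introduction}\label{sec:intro}

Write $\NN=\{1,2,\dots\}$, and call the numbers $a_n/n$ the \emph{slopes} of a real sequence $(a_n)_{n\in\NN}$. Fekete's lemma \cite{F23} states that if $a_{n+m}\ge a_n+a_m$ for all $n,m\in\NN$, then the slopes converge to their supremum. Our starting point is the following description of its algorithmic content. Here, $\Sigma_1$, $\Pi_1$ and $\RR_c$ are the sets of lower semi-computable, upper semi-computable and computable numbers.

\begin{Theorem}[Boche, B\"ock, Deppe \cite{BBD}]\label{thm:BBD}
Let $\Lp$ and $\Lb$ be the sets of real limits of the slopes of computable superadditive and subadditive sequences, respectively.
\begin{enumerate}
\item We have $\Lp=\Sigma_1$, $\Lb=\Pi_1$ and $\Lp\cap\Lb=\RR_c$.
\item The slopes of a non-negative, computable, superadditive sequence converge effectively if and only if their limit is a computable number.
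\item Given also a computable subadditive sequence whose slopes have the same real limit, a Turing machine can find the modulus of convergence in 2.
\end{enumerate}
\end{Theorem}

In information theory, $a_n$ is the logarithm of the largest size of a code of length $n$. The lower and upper limits of the slopes are the \emph{pessimistic} and the \emph{optimistic} capacity. Superadditivity says that any two codes can be concatenated without loss, and \cite{BBD} leaves open whether effective convergence can be obtained from a weaker requirement. There are two classical ways of weakening it: one may allow a loss, and one may restrict the lengths to be concatenated.

A \emph{domain} is a set $X\subseteq\NN^2$, and an \emph{error term} is a non-decreasing function $f:\NN\to[0,\infty)$. We call $(a_n)$ \emph{$(X,f)$-superadditive} if
\begin{equation}
a_{n+m}\ge a_n+a_m-f(n+m)\qquad\text{for all }(n,m)\in X,
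\end{equation}
and \emph{$(X,f)$-subadditive} if $(-a_n)$ is $(X,f)$-superadditive. We omit $f$ if it is zero, and we set
\begin{equation}
F(n):=\sum_{i=1}^n\frac{f(i)}{i^2},\qquad S_f:=\sum_{i=1}^\infty\frac{f(i)}{i^2}.
\end{equation}
De Bruijn and Erd\H{o}s \cite{BE52} proved that the slopes still have a limit if $S_f<\infty$ and $X$ consists of the pairs with $n\le m\le 2n$. F\"uredi and Ruzsa \cite{FR} showed that $S_f<\infty$ is necessary and that $2$ may be replaced by any constant greater than $1$. They asked whether $n\le m\le n+r(n)$ can suffice for some $r(n)=o(n)$, and expected a negative answer \cite[Section~7]{FR}. On the algorithmic side, Gangloff and Hellouin de Menibus \cite{GH} showed that the entropy of decidable $f$-irreducible subshifts is computable if $f$ is computable and $S_f$ converges at a computable rate.

We determine exactly which computable error terms preserve each part of \emph{Theorem~\ref{thm:BBD}}. We do so for every domain $X$ that is \emph{admissible}: it contains a set of pairs of bounded ratio, with every large integer among their sums, on which Fekete's lemma holds. No computability assumption on $X$ is needed.
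\begin{itemize}
\item Parts 1 and 3 each hold for $(X,f)$ if and only if $S_f$ is computable (\emph{Theorems~\ref{thm:hier}} and \emph{\ref{thm:unif}}).
\item Part 2 holds for $(X,f)$ if and only if $S_f$ is nearly computable in the sense of Hertling and Janicki \cite{HJ} (\emph{Theorem~\ref{thm:eff}}). Hence part 2 can hold while parts 1 and 3 fail.
\item For non-decreasing $r\ge1$, the domain $n\le m\le n+r(n)$ is admissible if $\sum r(n)^2/n^3=\infty$. Otherwise even Fekete's lemma fails on it (\emph{Corollary~\ref{cor:FR}}).
\end{itemize}
Here, parts 2 and 3 are meant for sequences with convergent slopes and without any sign condition, and part 3 allows any computable approximation of the limit from above. \emph{Theorem~\ref{thm:BBD}} is the case $X=\NN^2$, $f=0$. By the last item, all of it remains true if superadditivity is known only for $n\le m\le n+n/\sqrt{\log n}$ and large $n$.

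The paper is organized as follows. \emph{Section~\ref{sec:prelim}} collects notions from computable analysis. \emph{Section~\ref{sec:domains}} shows that on admissible domains, convergence always comes with a quantitative estimate. \emph{Section~\ref{sec:windows}} classifies windows around a ray, where the answer depends on an arithmetic property of the ray (\emph{Theorem~\ref{thm:windows}}). \emph{Sections~\ref{sec:hier}} and \emph{\ref{sec:eff}} extend the three parts of \emph{Theorem~\ref{thm:BBD}}. \emph{Section~\ref{sec:opt}} treats optimistic limits on windows that are too thin, and \emph{Section~\ref{sec:summary}} discusses what remains open.

\section{Preliminaries from Computable Analysis}\label{sec:prelim}

A real sequence $(x_n)$ is \emph{computable} if some program, on input $(n,M)$, returns a rational number within $2^{-M}$ of $x_n$. Such a program is a \emph{description} of the sequence. The sequence converges \emph{effectively} to $x_*$ if there is a recursive function $\kappa$ with $|x_n-x_*|<2^{-M}$ for all $n\ge\kappa(M)$. The effective limit of a computable sequence is computable. Strict inequalities between computable numbers are semi-decidable, and every search below is a dovetailed search for a witness of such inequalities.

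We use the following facts on the arithmetical hierarchy of real numbers \cite{ZW,BBD}. The class $\Sigma_1$ consists of the real limits of non-decreasing computable sequences of rationals. It also consists of the finite suprema of computable real sequences. We have $\Pi_1=-\Sigma_1$ and $\Sigma_1\cap\Pi_1=\RR_c$, and $\Sigma_1\neq\RR_c$ by Specker \cite{Sp}. The class $\Pi_2$ consists of the finite upper limits of computable sequences, and it strictly contains $\Sigma_1$.

\begin{Definition}[Hertling, Janicki \cite{HJ}]
A sequence $(x_n)$ is \emph{nearly computably Cauchy} if $x_{\varphi(i+1)}-x_{\varphi(i)}$ converges effectively to $0$ for every strictly increasing recursive $\varphi$. A real number is \emph{nearly computable} if it is the limit of a computable sequence of rationals with this property.
\end{Definition}

Replacing $x_n$ by a rational within $2^{-n}$ does not affect the property, so the definition may equally be stated with computable real sequences.

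\begin{Lemma}[{\cite[Section~7]{HJ}}]\label{lem:HJ}\mbox{}
\begin{enumerate}
\item If a non-decreasing computable sequence converges to a nearly computable number, then it is nearly computably Cauchy.
\item There is a nearly computable number in $\Sigma_1\setminus\RR_c$.
\end{enumerate}
\end{Lemma}

The second statement goes back to Downey and LaForte \cite{DL}.

\section{Characterizing Convergence on Restricted Domains}\label{sec:domains}

A \emph{splitting} of $N$ is a pair $(n,m)\in X$ with $n+m=N$. We call $u=(u_n)$ an \emph{$X$-slope sequence} if $(nu_n)$ is $X$-superadditive, that is, if
\begin{equation}\label{eq:slope}
u_N\ge\frac nN\,u_n+\frac mN\,u_m\qquad\text{for every splitting $(n,m)$ of every $N$.}
\end{equation}
These sequences include the constants and are closed under sums and minima.

\begin{Definition}\label{def:domains}
A domain $X$ is
\begin{enumerate}
\item \emph{balanced} if there are a rational $\beta\in(0,1/2]$ and $N_0\in\NN$ such that $\min\{n,m\}\ge\beta(n+m)$ for all $(n,m)\in X$ and every $N\ge N_0$ has a splitting;
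\item a \emph{Fekete domain} if every $X$-slope sequence converges in $\RR\cup\{+\infty\}$;
\item \emph{admissible} if it contains a balanced Fekete domain.
\end{enumerate}
\end{Definition}

Supersets of Fekete domains are Fekete domains. Removing finitely many pairs also preserves the property. Indeed, if \eqref{eq:slope} holds for all $N>N_1$, then replacing each of $u_1,\dots,u_{N_1}$ by their minimum makes it hold for all $N$.

Let $X$ be balanced. For $g:\NN\to[0,1]$, define recursively
\begin{equation}
H[g]_N:=\max\Big(\{g(N)\}\cup\Big\{\frac nNH[g]_n+\frac mNH[g]_m:(n,m)\text{ splits }N\Big\}\Big).
\end{equation}
By induction, $H[g]$ is the smallest $X$-slope sequence above $g$, and it has values in $[0,1]$. It is the usual superharmonic envelope from optimal stopping. We write $h^B$ for the envelope of the indicator function of $B\subseteq\NN$, and $h^k:=h^{\{k\}}$. Thus $h^k_N=0$ for $N<k$, $h^k_k=1$, and $h^{B\cup\{k\}}\le h^B+h^k$. If $N>k\ge N_0$, then $h^k_N=\frac nNh^k_n+\frac mNh^k_m$ for some splitting, which we call \emph{optimal}. Finally, put
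\[
c_k:=\liminf_{N\to\infty}h^k_N,\qquad \mu_K(u):=\min\{u_n:\beta K\le n\le K\}.
\]

\begin{Lemma}\label{lem:principles}
Let $X$ be balanced, let $u$ be an $X$-slope sequence and let $K\ge N_0$.
\begin{enumerate}
\item We have $\mu_K(u)=\inf_{n\ge\beta K}u_n$. Hence $\mu_K(u)$ increases to $\liminf_n u_n$.
\item If $H[g]\le\lambda$ on $[\beta K,K]$ and $g\le\lambda$ on $(K,\infty)$, then $H[g]\le\lambda$ on $[\beta K,\infty)$.
\item If $k\ge N_0$ and $u\ge\mu$ on $[\beta k,\infty)$, then $u_N\ge\mu+(u_k-\mu)h^k_N$ for all $N\ge\beta k$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Every $N>K$ has a splitting, and both parts of any splitting lie in $[\beta K,N)$. Statements 1 and 2 follow by induction on $N$. Statement 3 is immediate for $N\le k$. For $N>k$, apply \eqref{eq:slope} to an optimal splitting and use the induction hypothesis for both parts.
\qed\end{proof}

\begin{Theorem}\label{thm:harnack}
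For a balanced domain $X$, the following are equivalent:
\begin{enumerate}
\item $X$ is a Fekete domain.
\item $\liminf_{k\to\infty}c_k>0$.
\item There are $C,K_0\in\NN$ such that every $X$-slope sequence with finite lower limit $x_*$ satisfies
\begin{equation}\label{eq:harnack}
|u_k-x_*|\le C\,\big(x_*-\mu_K(u)\big)\qquad\text{for all }k\ge K\ge K_0.
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
Suppose that 1 holds and 2 fails. Then $h^k_N\to c_k$ for each $k$. We can therefore choose $k_1<N_1<k_2<N_2<\cdots$ with $c_{k_j}<2^{-j-1}$ and $\sum_{i\le j}h^{k_i}_{N_j}<1/2$. The sum $u:=\sum_jh^{k_j}$ has finitely many non-zero terms at each index, so it is an $X$-slope sequence. It satisfies $u_{k_j}\ge1$ and $u_{N_j}<1/2$ for all $j$, contradicting 1.

Assume 2, and choose $C$ and $K_0\ge N_0$ with $c_k\ge1/C$ for $k\ge K_0$. Apply \emph{Lemma~\ref{lem:principles}.3} with $\mu:=\mu_K(u)$ and take the lower limit in $N$. This gives $x_*-\mu\ge(u_k-\mu)/C$. Thus $u_k$ and $x_*$ both lie in $[\mu,\mu+C(x_*-\mu)]$, which proves 3.

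Finally, 3 implies 1 by \emph{Lemma~\ref{lem:principles}.1}.
\qed\end{proof}

We absorb errors by adding a slowly growing correction, as in \cite{BE52}.

\begin{Lemma}\label{lem:absorb}
Let $X$ be balanced, let $e_0,e_1,\ldots\ge0$, and put $E(n):=\beta^{-1}\sum_{j\le\log_2n}e_j$. If $a_N\ge a_n+a_m-Ne_{\lfloor\log_2N\rfloor}$ for all splittings, then $a_n/n+E(n)$ is an $X$-slope sequence.
\end{Lemma}
\begin{proof}
By symmetry, let $n\le N/2$. Then $E(N)-E(n)\ge\beta^{-1}e_{\lfloor\log_2N\rfloor}$ and $E(N)\ge E(m)$. Since $n\ge\beta N$, we get $NE(N)-nE(n)-mE(m)\ge Ne_{\lfloor\log_2N\rfloor}$.
\qed\end{proof}

For an error term $f$ with $S_f<\infty$, write $T(n):=S_f-F(n)$ and take $e_j:=2^{-j}f(2^{j+1})$. Then $f(N)\le Ne_{\lfloor\log_2N\rfloor}$ and $e_j\le8\big(F(2^{j+2})-F(2^{j+1})\big)$. Consequently,
\begin{equation}\label{eq:tail}
0\le E(\infty)-E(n)\le8\beta^{-1}T(n).
\end{equation}

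\begin{Corollary}\label{cor:estimate}
For every admissible $X$, there are $C_1,K_0\in\NN$ and a rational $\beta>0$ with the following property. If $S_f<\infty$, the slopes $u_n$ of every $(X,f)$-superadditive sequence have a limit $x_*\in\RR\cup\{+\infty\}$. If $x_*$ is finite, then for all $y\ge x_*$ and $k\ge K\ge K_0$,
\begin{equation}\label{eq:estimate}
|u_k-x_*|\le C_1\Big(\max_{\beta K\le n\le K}|y-u_n|+T(\lceil\beta K\rceil)\Big).
\end{equation}
\end{Corollary}
\begin{proof}
Passing to a subset, we may assume that $X$ is a balanced Fekete domain. By \emph{Lemma~\ref{lem:absorb}},
\begin{equation}\label{eq:v}
v_n:=u_n+E(n)-E(\infty)
\end{equation}
is an $X$-slope sequence, so $v$ and $u$ have a common limit. By \eqref{eq:tail},
\[
x_*-\mu_K(v)\le\max_{\beta K\le n\le K}|y-u_n|+8\beta^{-1}T(\lceil\beta K\rceil),
\]
and $|u_k-v_k|\le8\beta^{-1}T(\lceil\beta K\rceil)$. Now \eqref{eq:harnack} gives \eqref{eq:estimate} for any $C_1\ge16C/\beta$.
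\qed\end{proof}

\section{Fekete's Lemma on Thin Windows}\label{sec:windows}

Let $p\in(0,1/2]$ and $q:=1-p$. A \emph{width} for $p$ is a non-decreasing function $r:\NN\to[1,\infty)$ with $\limsup_N r(N)/N<p$. We define the \emph{window} and its associated series by
\[
W=W(p,r):=\big\{(n,m)\in\NN^2:|n-p(n+m)|\le r(n+m)\big\},\qquad R_r:=\sum_{n=1}^\infty\frac{r(n)^2}{n^3}.
\]
Every window is balanced, and we take $\beta\le p$. As $r$ is monotone, Cauchy condensation gives, for any $\xi>0$ and $\rho>1$,
\begin{equation}\label{eq:cond}
R_r<\infty\iff\sum_{k\text{ large}}\rho^{-2k}\,r(\lfloor\xi\rho^k\rfloor)^2<\infty .
\end{equation}
In particular, $R_r<\infty$ implies $r(n)=o(n)$.

We speak of the \emph{lattice case} if $\log p/\log q\in\QQ$. Then $p=\rho^{-s}$ and $q=\rho^{-t}$ with $\rho>1$ and coprime integers $s\ge t\ge1$. The values $p=1/2$ and $p=(3-\sqrt5)/2$ are lattice, while $p=1/3$ is not. This distinction is familiar from renewal theory and from linear divide-and-conquer recurrences \cite{EHOPR}.

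The convergence assertion in the next lemma is a case of a theorem of Copson \cite{Co}. We include a proof, since we need the accompanying bounds.

\begin{Lemma}\label{lem:copson}
In the lattice case, let $(y_k)_{k\ge k_0}$ be bounded, with $d_k:=y_k-py_{k-s}-qy_{k-t}\ge0$ for $k\ge k_0+s$. Then $\sum_kd_k<\infty$. Moreover, for $k\ge k_0+s$, the numbers $\underline y_k:=\min_{0\le i<s}y_{k-i}$ increase to a limit $y$, and $|y_k-y|\le s(y-\underline y_k)$.
\end{Lemma}
\begin{proof}
Since $y_k\ge\underline y_{k-1}$, the sequence $\underline y_k$ increases to $y=\liminf y_k$. Subtracting a constant, we may assume $y=0$. The bounded sequence
\[
b_k:=p\sum_{i=0}^{s-1}y_{k-i}+q\sum_{i=0}^{t-1}y_{k-i}
\]
satisfies $b_k-b_{k-1}=d_k$. So it is non-decreasing, and $\sum d_k<\infty$.

Choose $k_j\to\infty$ with $y_{k_j}\to0$. From $d_{k_j}\ge0$ and $\liminf y_k=0$, we obtain $y_{k_j-s}\to0$ and $y_{k_j-t}\to0$. By iteration, $y_{k_j-i}\to0$ whenever $i$ is a non-negative integer combination of $s$ and $t$. These combinations include $s$ consecutive integers. Hence $b_k$ tends to $0$ along a subsequence, and so $b_k\le0$ throughout. In $b_k$, the term $y_k$ has weight $1$, and the other terms have total weight at most $s-1$. Since $\underline y_k\le0$, this yields $\underline y_k\le y_k\le-(s-1)\underline y_k$.
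\qed\end{proof}

The following proof uses linear interpolation, as Hwang, Janson and Tsai \cite{HJT} do for recurrences. It also uses a test function, in the manner of viscosity solutions \cite{BS}. The idea is that a window of relative width $\varepsilon$ forces a gain of order $\varepsilon^2$ per scale, unless the rescaled sequence becomes concave.

\begin{Lemma}\label{lem:suff}
In the lattice case, $R_r=\infty$ implies that $W$ is a Fekete domain.
\end{Lemma}
\begin{proof}
Let $u$ be a $W$-slope sequence. It is bounded below by \emph{Lemma~\ref{lem:principles}.1}. It suffices to show that $\min\{u,c\}$ converges for every constant $c$, so we may assume that $u$ is bounded. Note that $R_r=\infty$ forces $r(n)\to\infty$.

\emph{Step 1: Interpolation.} Let $A(x):=\int_0^1a_{\lfloor x+\omega\rfloor}\,d\omega$, $x\ge1$, be the piecewise linear interpolation of $a_n:=nu_n$. We claim that
\begin{equation}\label{eq:interp}
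A(x)\ge A(y)+A(z)\quad\text{if }y,z\ge1,\ x=y+z,\ |y-px|\le r(\lfloor x\rfloor)-2.
\end{equation}
For $\omega\in[0,1)$, put $N:=\lfloor x+\omega\rfloor$, $n:=\lfloor y+\omega\rfloor$ and $m:=N-n$. Then $m\in\{\lfloor z\rfloor,\lceil z\rceil\}$, and the mean of $m$ over $\omega$ is $z$. Hence the mean of $a_m$ is $A(z)$. Also $|n-pN|\le|y-px|+2\le r(N)$, so $a_N\ge a_n+a_m$. Integration gives \eqref{eq:interp}.

\emph{Step 2: Rescaling.} Put $A_k(x):=\rho^{-k}A(\rho^kx)$, so that $|A_k(x)|\le x\sup_n|u_n|$. Fix an interval $I=[x_1,x_2]\subset(0,\infty)$, and put $\varepsilon_k:=\rho^{-k}\big(r(\lfloor\rho^kx_1\rfloor)-2\big)$. For all large $k$, we have $\varepsilon_k\ge0$, and \eqref{eq:interp} gives
\begin{equation}\label{eq:scheme}
A_k(x)\ge p\,A_{k-s}(x+\delta/p)+q\,A_{k-t}(x-\delta/q)
\end{equation}
whenever $0\le\delta\le\varepsilon_k$ and all three arguments lie in $I$.

Take $\delta=0$ and apply \emph{Lemma~\ref{lem:copson}}. It shows that $A_k$ converges pointwise to a function $G:(0,\infty)\to\RR$, and clearly $G(\rho x)=\rho G(x)$. On $I$ and for large $k$, the continuous functions $\underline A_k:=\min_{0\le i<s}A_{k-i}$ increase to $G$, and
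\begin{equation}\label{eq:dini}
|A_k-G|\le s\,(G-\underline A_k).
\end{equation}

\emph{Step 3: $G$ is concave.} Suppose not. Then there are $x_1<x_0<x_2$ with $G(x_0)<\ell(x_0)$, where $\ell$ is the affine function that agrees with $G$ at $x_1$ and $x_2$. Choose $\eta>0$ so small that
\[
\psi(x):=\ell(x)-\eta(x-x_1)(x_2-x)
\]
satisfies $\gamma:=\psi(x_0)-G(x_0)>0$. For some large $k_1$, we have $\underline A_{k_1}-\psi>-\gamma/2$ at both endpoints of $I=[x_1,x_2]$. By continuity, this holds at all points of $I$ within some distance $\sigma>0$ of the endpoints. By monotonicity, $A_k-\psi>-\gamma/2$ at these points for all $k\ge k_1$. On the other hand, $A_k(x_0)-\psi(x_0)\to-\gamma$.

Hence, for large $k$, the minimum $y_k:=\min_I(A_k-\psi)$ is attained at a point $x\in[x_1+\sigma,x_2-\sigma]$. Apply \eqref{eq:scheme} at this point with $\delta_k:=\min\{p\sigma,\varepsilon_k\}$. Since
\[
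p\,\psi(x+\delta_k/p)+q\,\psi(x-\delta_k/q)=\psi(x)+\eta\delta_k^2\,(1/p+1/q),
\]
we obtain $y_k\ge py_{k-s}+qy_{k-t}+\eta\delta_k^2$. The sequence $(y_k)$ is bounded, so \emph{Lemma~\ref{lem:copson}} gives $\sum\delta_k^2<\infty$. Then $\sum\varepsilon_k^2<\infty$, which contradicts \eqref{eq:cond}.

\emph{Step 4: Conclusion.} Since $G$ is concave and $G(x)\to0$ as $x\to0$, the quotient $G(x)/x$ is non-increasing. It is also invariant under $x\mapsto\rho x$, so it equals a constant $x_*$. In particular, $G$ is continuous. By Dini's theorem and \eqref{eq:dini}, $A_k\to G$ uniformly on $[1,\rho]$. Writing $n=\rho^kx$ with $x\in[1,\rho]$, we get $u_n=A_k(x)/x\to x_*$.
\qed\end{proof}

\begin{Lemma}\label{lem:barrier}
In the lattice case, let $\chi:\RR\to\RR$ be $1$-periodic and twice continuously differentiable. Define $E$ as in Lemma~\ref{lem:absorb} from $e_j:=C_\chi4^{-j}r(2^{j+1})^2$. If $C_\chi$ is large enough, then $\chi(\log_\rho n)+E(n)$ is a $W$-slope sequence. A suitable $C_\chi$ can be computed from bounds on $|\chi'|$ and $|\chi''|$.
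\end{Lemma}
\begin{proof}
The function $\phi(x):=x\chi(\log_\rho x)$ satisfies $\phi(\rho x)=\rho\phi(x)$. Therefore $\phi(pN)+\phi(qN)=\phi(N)$ and $\phi'(pN)=\phi'(qN)$. Moreover, $|\phi''(x)|\le D/x$, where $D$ is any upper bound on $|\chi'|/\ln\rho+|\chi''|/(\ln\rho)^2$. A splitting of $N$ has the form $(n,m)=(pN+d,qN-d)$ with $|d|\le r(N)$, and $n,m,pN,qN\ge\beta N$. The linear terms in Taylor's formula cancel, so
\[
\phi(n)+\phi(m)\le\phi(N)+\frac{D\,r(N)^2}{\beta N}.
\]
Thus \emph{Lemma~\ref{lem:absorb}} applies for every $C_\chi\ge D/\beta$.
\qed\end{proof}

\begin{Lemma}\label{lem:nonlattice}
In the non-lattice case, suppose that $\liminf_n r(n)/n=0$. Then for every $\varepsilon>0$, there are arbitrarily large $k$ with $\limsup_N h^k_N\le\varepsilon$.
\end{Lemma}
\begin{proof}
The map $(i,l)\mapsto p^{-i}q^{-l}$ is injective on $\ZZ^2$. Define
\[
\theta(p^{-i}q^{-l}):=\binom{i+l}{i}p^iq^l\qquad\text{for integers }i,l\ge0,
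\]
and $\theta(x):=0$ for all other $x>0$. Then $\theta(1)=1$, and Pascal's rule gives $\theta(x)=p\theta(px)+q\theta(qx)$ for $x>1$. The largest point probability of a binomial distribution with parameter $p$ tends to $0$ as the number of trials grows. Hence there is $L>1/\beta$ with $\theta(x)<\varepsilon$ for all $x\ge\beta L$.

Choose $M_j\to\infty$ with $r(M_j)/M_j\to0$, and put $k_j:=\lfloor M_j/L\rfloor$. We claim that along any subsequence of indices $j$,
\begin{equation}\label{eq:theta}
N_j\le M_j\ \text{ and }\ N_j/k_j\to x>0\quad\Longrightarrow\quad\limsup_j h^{k_j}_{N_j}\le\theta(x).
\end{equation}
This is clear for $x\le1$. Suppose it holds for $x\le q^{-\nu}$, and let $1<x\le q^{-\nu-1}$. For large $j$, we have $N_j>k_j$, and we choose an optimal splitting $(n_j,m_j)$ of $N_j$. Since $r(N_j)\le r(M_j)=o(k_j)$, we have $n_j/k_j\to px$ and $m_j/k_j\to qx$. Both limits are at most $q^{-\nu}$. So the upper limit in \eqref{eq:theta} is at most $p\theta(px)+q\theta(qx)=\theta(x)$, and the claim follows by induction on $\nu$.

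By \eqref{eq:theta} and the compactness of $[\beta L,L]$, we have $h^{k_j}\le\varepsilon$ on $[\beta M_j,M_j]$ for all large $j$. \emph{Lemma~\ref{lem:principles}.2} extends this bound to $[\beta M_j,\infty)$.
\qed\end{proof}

\begin{Theorem}\label{thm:windows}
Let $p\in(0,1/2]$, and let $r$ be a width for $p$.
\begin{enumerate}
\item If $\log p/\log(1-p)$ is rational, then $W(p,r)$ is a Fekete domain if and only if $\sum_n r(n)^2/n^3=\infty$.
\item If $\log p/\log(1-p)$ is irrational, then $W(p,r)$ is a Fekete domain if and only if $\liminf_n r(n)/n>0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
1. Sufficiency is \emph{Lemma~\ref{lem:suff}}. If $R_r<\infty$, then $E$ in \emph{Lemma~\ref{lem:barrier}} is bounded by \eqref{eq:cond}. Hence $\cos(2\pi\log_\rho n)+E(n)$ is a $W$-slope sequence without a limit.

2. Necessity follows from \emph{Lemma~\ref{lem:nonlattice}} and \emph{Theorem~\ref{thm:harnack}}. Conversely, suppose $r(n)\ge2\eta n$ for large $n$, where $0<\eta<p/2$. The function $p\mapsto\log p/\log(1-p)$ is continuous and strictly monotone, so there is a lattice value $p'\in(p-\eta,p)$. Put $r'(n):=\max\{1,\eta n\}$. Then $W(p',r')$ is a Fekete domain by part 1, and all but finitely many of its pairs lie in $W(p,r)$.
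\qed\end{proof}

\begin{Corollary}\label{cor:FR}
Let $r:\NN\to[1,\infty)$ be non-decreasing, and let $X_r:=\{(n,m):n\le m\le n+r(n)\}$. If $R_r=\infty$, then $X_r$ is admissible. If $R_r<\infty$, then $X_r$ is not a Fekete domain.
\end{Corollary}
\begin{proof}
If $R_r<\infty$, then $r$ is a width for $1/2$ and $X_r\subseteq W(1/2,r)$, so \emph{Theorem~\ref{thm:windows}} applies. If $R_r=\infty$, put
\[
r'(N):=\max\big\{1,\min\{r(\lceil N/3\rceil)/2,\;N/6\}\big\}.
\]
By \eqref{eq:cond} with $\rho=3$, we have $R_{r'}=\infty$. Since \eqref{eq:slope} is symmetric, the pairs of $W(1/2,r')$ with $n\le m$ form a balanced Fekete domain. If the sum $N$ of such a pair is large, then $n\ge N/3$ and $m-n\le2r'(N)\le r(n)$. So all but finitely many of these pairs lie in $X_r$.
\qed\end{proof}

\begin{Remark}
The width $n/\sqrt{\log n}$ is thus sufficient, which answers the question in \cite{FR}. No width $n/(\log n)^{1/2+\varepsilon}$ with $\varepsilon>0$ is sufficient. Around the ray $m=2n$, in contrast, no sublinear width suffices.
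\end{Remark}

\section{Error Terms and the Arithmetical Hierarchy of Real Numbers}\label{sec:hier}

Let $\Lp(X,f)$ be the set of real numbers that are limits of the slopes of computable $(X,f)$-superadditive sequences. Define $\Lb(X,f)$ likewise, so that $\Lb(X,f)=-\Lp(X,f)$. Our examples for computable error terms rest on a computation from \cite[Claim~7]{FR}.

\begin{Lemma}\label{lem:descent}
If $u_n\ge u_{n-1}-f(n)/n^2$ for all $n\ge2$, then $(nu_n)$ is $(\NN^2,f)$-superadditive. In particular, $\Sigma_1\subseteq\Lp(X,f)$ and $\Pi_1\subseteq\Lb(X,f)$ for all $X$ and $f$.
\end{Lemma}
\begin{proof}
For $N=n+m$, we have
\[
n(u_n-u_N)\le nf(N)\sum_{n<i\le N}i^{-2}\le nf(N)\Big(\frac1n-\frac1N\Big)=\frac mNf(N).
\]
Add the same inequality with $n$ and $m$ exchanged. For the last assertion, take $u$ non-decreasing.
\qed\end{proof}

\begin{Theorem}\label{thm:hier}
For an admissible domain $X$ and a computable error term $f$, the following are equivalent:
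\begin{enumerate}
\item $S_f$ is finite and computable.
\item $\Lp(X,f)=\Sigma_1$.
\item $\Lb(X,f)=\Pi_1$.
\item $\Lp(X,f)\cap\Lb(X,f)=\RR_c$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Statements 2 and 3 are equivalent by a change of sign, and together they imply 4.

Assume 1, and let $x_*\in\Lp(X,f)$ be the limit of the slopes $u$. The computable sequence $T(n)$ decreases to $0$, so it does so effectively. By \eqref{eq:tail}, $E(\infty)$ is computable, and hence so is the sequence $v$ in \eqref{eq:v}. \emph{Lemma~\ref{lem:principles}.1} gives $x_*=\sup_{K\ge N_0}\mu_K(v)\in\Sigma_1$. Together with \emph{Lemma~\ref{lem:descent}}, this proves 2.

Assume that 1 fails. We construct a computable sequence $(D_n)$ with $0\le D_n-D_{n-1}\le f(n)/n^2$ and a finite, non-computable limit $D$. If $S_f<\infty$, take $D_n:=F(n)$. Otherwise, let $(x_n)$ be a non-decreasing computable sequence with a finite, non-computable limit, and put
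\[
D_1:=x_1,\qquad D_n:=\min\{x_n,\;D_{n-1}+f(n)/n^2\}.
\]
Since $S_f=\infty$, we have $D_n=x_n$ infinitely often, so the two limits agree. In either case, \emph{Lemma~\ref{lem:descent}} gives $-D\in\Lp(X,f)$ and $-D\in\Pi_1\subseteq\Lb(X,f)$. Thus 4 fails.
\qed\end{proof}

\section{An Effective Fekete Lemma with Error Terms}\label{sec:eff}

If $S_f$ is not computable, the term $T$ in \eqref{eq:estimate} has no effective rate of decay. The next lemma shows that the \emph{computable} sequences below it may nevertheless have one.

\begin{Lemma}\label{lem:dominated}
Let $f$ be computable and $S_f$ nearly computable. If a computable sequence satisfies $0\le z_j\le C_1(2^{-j}+T(j))$ for all $j$, where $C_1\in\NN$, then $z_j$ converges effectively to $0$.
\end{Lemma}
\begin{proof}
For each $j$, search for $\tau(j)>j$ with
\[
z_j<C_1\big(2^{1-j}+F(\tau(j))-F(j)\big).
\]
The search terminates because $F(n)\to S_f$. Define a strictly increasing recursive function by $\varphi(1):=1$ and $\varphi(i+1):=\max\{\tau(j):j\le\varphi(i)\}$. If $\varphi(i)\le j<\varphi(i+1)$, then $j\ge i$ and $\tau(j)\le\varphi(i+2)$. Hence
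\[
z_j<C_1\big(2^{1-i}+F(\varphi(i+2))-F(\varphi(i))\big).
\]
By \emph{Lemma~\ref{lem:HJ}.1}, the right-hand side tends to $0$ with a recursive modulus $\kappa$ in $i$. Then $\varphi\circ\kappa$ is a modulus for $(z_j)$.
\qed\end{proof}

\begin{Theorem}\label{thm:eff}
For an admissible domain $X$ and a computable error term $f$, the following are equivalent:
\begin{enumerate}
\item $S_f$ is finite and nearly computable.
\item Whenever the slopes of a computable $(X,f)$-superadditive sequence converge to a computable number, they converge effectively.
\end{enumerate}
\end{Theorem}
\begin{proof}
Assume 1, and let the slopes $u_n$ tend to $x_*\in\RR_c$. By searching, we compute $K_1<K_2<\cdots$ such that $K_j\ge\max\{K_0,j/\beta\}$ and $|x_*-u_n|<2^{-j}$ for all $n\in[\beta K_j,K_j]$. The sequence
\[
z_j:=\max\{|u_k-x_*|:K_j\le k\le K_{j+1}\}
\]
is computable. By \eqref{eq:estimate} with $y=x_*$, it satisfies $z_j\le C_1(2^{-j}+T(j))$. \emph{Lemma~\ref{lem:dominated}} provides a recursive modulus $\kappa$ for $(z_j)$, and $M\mapsto K_{\kappa(M)}$ is a modulus for $u$.

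Assume that 1 fails. We first find a strictly increasing recursive $\varphi$ and a computable sequence $(z_i)$ that tends to $0$, but not effectively, such that
\[
0\le z_i\le F(\varphi(i+1))-F(\varphi(i)).
\]
If $S_f<\infty$, then $F$ is not nearly computably Cauchy. Take a witness $\varphi$ and let $z_i$ be the right-hand side. If $S_f=\infty$, let $g$ be an injective recursive function with non-recursive range, and put $z_i:=2^{-g(i)}$. A recursive modulus for $(z_i)$ would decide the range of $g$. A suitable $\varphi$ is found by searching.

Now put $u_n:=0$ for $n\le\varphi(1)$, and
\[
u_n:=-\min\{z_i,\;F(n)-F(\varphi(i))\}\qquad\text{for }\varphi(i)<n\le\varphi(i+1).
\]
By \emph{Lemma~\ref{lem:descent}}, the computable sequence $(nu_n)$ is $(X,f)$-superadditive. Its slopes tend to $0$. They do not converge effectively, because $u_{\varphi(i+1)}=-z_i$.
\qed\end{proof}

We turn to the construction of the modulus. A \emph{converse} for $x_*$ is a computable sequence $(y_j)$ with $y_j\ge x_*$ and $y_j\to x_*$. The slopes of the subadditive sequence in \emph{Theorem~\ref{thm:BBD}.3} are an example.

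\begin{Theorem}\label{thm:unif}
For an admissible domain $X$ and a computable error term $f$, the following are equivalent:
\begin{enumerate}
\item $S_f$ is finite and computable.
\item There is a Turing machine $TM$ with the following property. Its input is $M\in\NN$, a description of an $(X,f)$-superadditive sequence whose slopes $u_n$ converge to some $x_*\in\RR$, and a description of a converse for $x_*$. Its output is a number $K$ with $|u_k-x_*|<2^{-M}$ for all $k\ge K$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Assume 1. With $y:=y_K$, the right-hand side of \eqref{eq:estimate} is computable from the input and tends to $0$ as $K\to\infty$. The machine searches for $K\ge K_0$ that makes it smaller than $2^{-M}$. The constants $C_1,K_0,\beta$ depend only on $X$ and are built into the machine.

Assume 2, and fix $M$. By Kleene's recursion theorem, applied uniformly in $M$, we may define a sequence $u$ using a description of $(nu_n)$ itself. Run $TM$ on $M$, this description and the zero sequence as converse. Let $\tau$ be the maximum of the running time and the output, with $\tau:=\infty$ if $TM$ does not halt. If $\tau<\infty$, search for $n'>\tau$ with $F(n')-F(\tau)>2^{-M}$. Let $\tau'$ be the maximum of $n'$ and the duration of the search, with $\tau':=\infty$ if the search fails. Set
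\[
u_n:=\begin{cases}F(\tau)-F(n)&\text{if }\tau<n\le\tau',\\0&\text{otherwise.}\end{cases}
\]
The case distinction is decided by running both computations for $n$ steps. So $u$ is a computable sequence in every case, and $(nu_n)$ is $(X,f)$-superadditive by \emph{Lemma~\ref{lem:descent}}.

If $\tau=\infty$, then $u=0$ and the input is valid, so $TM$ halts, a contradiction. If $\tau'<\infty$, then $u$ is eventually zero and the input is again valid. But $|u_{\tau'}|>2^{-M}$, and $\tau'$ exceeds the output of $TM$, another contradiction. Hence $\tau<\infty$ and the search fails, so $S_f-F(\tau)\le2^{-M}$. Since $\tau$ is computable from $M$, statement 1 follows.
\qed\end{proof}

\begin{Corollary}\label{cor:separation}
There is a computable error term $f$ such that, for every admissible $X$, statement 2 of Theorem~\ref{thm:eff} holds, while $\Lp(X,f)\ne\Sigma_1$ and no machine as in Theorem~\ref{thm:unif} exists.
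\end{Corollary}
\begin{proof}
By \emph{Lemma~\ref{lem:HJ}.2}, there is a non-decreasing computable sequence $(x_j)$ of rationals whose limit $\alpha$ is nearly computable but not computable. Put
\[
f(n):=\sum_{j\le n}\frac{x_{j+1}-x_j}{\sum_{i\ge j}i^{-2}}.
\]
This is a computable error term. Exchanging the order of summation gives $S_f=\alpha-x_1$. Now apply \emph{Theorems~\ref{thm:hier}}, \emph{\ref{thm:eff}} and \emph{\ref{thm:unif}}.
\qed\end{proof}

\begin{Remark}\label{rem:unbalanced}
\normalfont
In \emph{Theorem~\ref{thm:eff}}, ``admissible domain'' cannot be replaced by ``Fekete domain'', even for $f=0$ and recursive $X$. Let $g:\NN\to\NN$ be injective and recursive with non-recursive range. Compute multiples $N_i$ of $2^{g(i)}$ with $N_{i+1}\ge8N_i$. Call the integers in the intervals $(N_i,(1+2^{-g(i)})N_i]$ \emph{bad}, and all others \emph{good}. The bad integers have density zero. Let $X$ consist of all pairs with a good sum and all pairs $(1,m)$.

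Put $a_1:=0$, $a_N:=N_i$ on the $i$th bad interval, and $a_N:=N$ otherwise. This sequence is computable and $X$-superadditive. Its slopes tend to $1$, but not effectively, since they equal $1/(1+2^{-g(i)})$ at the end of the $i$th interval.

Nevertheless, $X$ is a Fekete domain. An $X$-slope sequence $u$ is bounded below by $u_1$, and by truncation we may assume it is bounded. Let $x_*:=\liminf u_n$, and suppose $u_k>x_*+\gamma$ for some $\gamma>0$ and infinitely many $k$. For a large such $k$, the splitting $(k,N-k)$ gives $u_N\ge x_*+\gamma/9$ for all good $N\in[2k,8k]$. Every larger good $N$ is a sum of two good numbers of size at least $N/4$. So the bound extends to all larger good $N$ by induction. On the $i$th bad interval, the pairs $(1,m)$ give $u_N\ge u_{N_i}-o(1)$. Hence $\liminf u_n\ge x_*+\gamma/9$, a contradiction.
\end{Remark}

\section{Optimistic versus Pessimistic Limits}\label{sec:opt}

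On a balanced domain, every finite lower limit of a computable slope sequence lies in $\Sigma_1$, by \emph{Lemma~\ref{lem:principles}.1}. We now show that upper limits can rise by one level of the hierarchy when Fekete's lemma fails. Let $\Lo(X)$ be the set of finite upper limits of computable $X$-slope sequences.

In this section, $p$ is computable and the width $r$ is a computable sequence of rationals. Then $W=W(p,r)$ is recursive: for irrational $p$, equality never occurs in its defining inequality. So $H[g]$ is a computable sequence of rationals whenever $g$ is.

\begin{Lemma}\label{lem:spikes}
Suppose that $p<1/2$ and that $W$ is not a Fekete domain. In the lattice case, suppose also that $R_r$ is computable. Then there are a rational $\lambda\in(0,1)$ and a computable sequence of integers $N_0<k_1\le M_1<k_2\le M_2<\cdots$ such that, with $B_J:=\{k_1,\dots,k_J\}$,
\begin{equation}\label{eq:spikes}
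h^{B_J}<\lambda\quad\text{on }[\beta M_J,M_J]\qquad\text{for all }J.
\end{equation}
\end{Lemma}
\begin{proof}
In the non-lattice case, take $\lambda:=1/2$. If \eqref{eq:spikes} holds for $J$, then $\limsup_Nh^{B_J}_N<\lambda$ by \emph{Lemma~\ref{lem:principles}.2}. This is also true for $B_0:=\emptyset$. By \emph{Theorem~\ref{thm:windows}}, \emph{Lemma~\ref{lem:nonlattice}} and the inequality $h^{B_J\cup\{k\}}\le h^{B_J}+h^k$, suitable $k_{J+1}$ and $M_{J+1}$ exist. We find them by searching.

In the lattice case, $R_r<\infty$ and hence $r(N)=o(N)$. We first show that for all large $k$,
\begin{equation}\label{eq:drop}
h^k_N\le1-\beta^2\qquad\text{for all }N>k.
\end{equation}
We use induction on $N$. Let $(n,m)$ be an optimal splitting. Since $p<1/2$ and $k$ is large, $n<m$. If $n>k$, the induction hypothesis applies to both parts. If $n<k$, then $h^k_N\le m/N\le1-\beta$. If $n=k$, then $m=(q/p+o(1))k$. The first part of every splitting of $m$ is then $(q+o(1))k<k$. So $h^k_m\le1-\beta$ as in the previous case, and $h^k_N\le1-\beta m/N\le1-\beta^2$.

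Next, let $I_j:=(2^{-j},2^{1-j})$ for $j\in\NN$. Choose $1$-periodic $C^2$ functions $\chi_j$ with values in $[0,1]$ that vanish outside $I_j+\ZZ$ and equal $1$ on the middle third of $I_j$. Rescaling a fixed bump function gives computable bounds on their derivatives. Let $E_j$ be the correction for $\chi_j$ from \emph{Lemma~\ref{lem:barrier}}. We have
\[
4^{-i}r(2^{i+1})^2\le32\sum_{2^{i+1}<N\le2^{i+2}}\frac{r(N)^2}{N^3},
\]
and $R_r$ is computable. So $E_j(n)\to E_j(\infty)$ effectively, uniformly in $j$.

We can therefore compute $k_j>M_{j-1}$, where $M_0:=N_0$, with three properties: \eqref{eq:drop} holds for $k_j$; $\log_\rho k_j$ lies modulo $1$ in the middle third of $I_j$; and $E_j(\infty)-E_j(\lceil\beta k_j\rceil)<2^{-j-1}\beta^2$. Then choose $M_j>k_j/\beta$. Apply \emph{Lemma~\ref{lem:principles}.3} with $\mu=0$ to the slope sequence $\chi_j(\log_\rho n)+E_j(n)-E_j(\lceil\beta k_j\rceil)$. This gives
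\[
h^{k_j}_N\le\chi_j(\log_\rho N)+2^{-j-1}\beta^2\qquad\text{for }N\ge\beta k_j.
\]
For given $N$, at most one of the values $\chi_j(\log_\rho N)$ is non-zero, and for that $j$ we use \eqref{eq:drop} instead. Hence $h^{B_J}_N\le\sum_{j\le J}h^{k_j}_N\le1-\beta^2/2$ for $N>k_J$. Take $\lambda:=1-\beta^2/4$.
\qed\end{proof}

\begin{Theorem}\label{thm:opt}
Let $p\in(0,1/2]$ be computable, let the width $r$ be a computable sequence of rationals, and let $W=W(p,r)$.
\begin{enumerate}
\item If $W$ is a Fekete domain or $p=1/2$, then $\Lo(W)=\Sigma_1$.
\item Otherwise $\Lo(W)=\Pi_2$, provided that in the lattice case $R_r$ is computable.
\end{enumerate}
\end{Theorem}
\begin{proof}
We always have $\Sigma_1\subseteq\Lo(W)\subseteq\Pi_2$.

1. For a Fekete domain, apply \emph{Theorem~\ref{thm:hier}} with $f=0$. If $p=1/2$, then $(n,n)\in W$ and so $u_{2n}\ge u_n$ for all $n$. Thus $\limsup u_n=\sup u_n$, which lies in $\Sigma_1$ if it is finite.

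2. Take $\lambda,k_j,M_j$ from \emph{Lemma~\ref{lem:spikes}}, and let $x_*\in\Pi_2$. Both classes are invariant under rational shifts, so we may assume $\lambda<x_*<1$. Write $x_*=\limsup x_j$ for a computable sequence of rationals in $[0,1]$. Put $g(k_j):=x_j$ and $g:=0$ elsewhere, and let $u:=H[g]$. Then $u$ is a computable $W$-slope sequence with $\limsup u_n\ge x_*$.

Given $\varepsilon>0$, choose $J$ with $x_j\le x_*+\varepsilon$ for all $j>J$. On $[1,M_J]$, the function $g$ is bounded by the indicator function of $B_J$, so $u\le h^{B_J}$ there. By \eqref{eq:spikes}, we have $u<\lambda<x_*$ on $[\beta M_J,M_J]$. \emph{Lemma~\ref{lem:principles}.2} now gives $u\le x_*+\varepsilon$ on $[\beta M_J,\infty)$. Hence $\limsup u_n=x_*$.
\qed\end{proof}

\section{Summary and Discussion}\label{sec:summary}

The two classical relaxations of superadditivity affect \emph{Theorem~\ref{thm:BBD}} differently. Restricting the pairs to a balanced domain costs nothing algorithmically, as long as Fekete's lemma itself survives. For windows, \emph{Theorem~\ref{thm:windows}} says exactly when it does. A computable error term, on the other hand, can preserve convergence and still destroy its algorithmic properties. On admissible domains, the description of the limits and the construction of a modulus require $S_f$ to be computable. The existence of a recursive modulus for every computable limit requires only that $S_f$ be nearly computable.

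For a coding problem, this has the following consequence. Suppose that the optimal code sizes form a computable sequence and grow at most exponentially. Suppose also that, for large $n$, codes of lengths $n\le m\le n+n/\sqrt{\log n}$ can be concatenated with a loss of at most $f(n+m)$ bits, where the error term $f$ and the number $S_f$ are computable. Then the capacity exists and lies in $\Sigma_1$, and any converse yields a modulus of convergence. Our counterexamples, however, are sequences, and we do not claim that they arise from channels.

Two cases remain open. We have not determined $\Lo(W)$ for lattice windows with $p<1/2$ whose series $R_r$ is finite but not computable. Nor have we characterized the Fekete domains on which part 2 of \emph{Theorem~\ref{thm:BBD}} holds. By \emph{Theorem~\ref{thm:eff}} and \emph{Remark~\ref{rem:unbalanced}}, they include all admissible domains but not all Fekete domains.

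\end{document}
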